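\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}

\title{Nonrigid Stationary Gaussian Vector Fields with a Markov Property of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the stationary Gaussian fields from $\R^d$ to $\R^n$ that are Markov of finite order at a single ball. The fields are assumed to be no rougher than white noise and nonrigid, meaning that no nonzero local average is measurable at infinity. The spectral measure $\mu$ may have any rank. The criterion is that its absolutely continuous part has a rational density $f$, and that every polynomial vector in the range of $f$ is the density of $\mu g$ for some polynomial vector $g$. These fields are Markov of finite order at every bounded convex open set. They are germ-Markov at every bounded open set if $d\le2$, but need not be if $d\ge3$.
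\end{abstract}

\section{Introduction}

Brown, Ernst, Shepp and Wolpert \cite{BESW} describe the class $\mathcal C_k$ of real stationary Gaussian processes for which $(Y,Y',\dots,Y^{(k)})$ is Markov. Their answer is the spectral density $1/|P|^2$, with $P$ a polynomial of degree $k+1$, and they propose vector values as a next step. We allow both vector values and a $d$-dimensional parameter. The components may then be tied by constraints, as in a divergence-free field, and the spectral density need not have an inverse.

Let $Y$ be a centered stationary Gaussian random distribution on $\R^d$ with values in $\R^n$. Write $r$ for its covariance, $\mu=\hat r$ for its matrix spectral measure, and $f$ for the density of the absolutely continuous part of $\mu$. Here $\hat\phi(\xi)=\int e^{-ix\cdot\xi}\phi(x)\,dx$, so that $\mathbb E|Y(\phi)|^2=(2\pi)^{-d}\int\hat\phi^*\mu(d\xi)\hat\phi$ for $\C^n$-valued test functions $\phi$. We assume throughout that
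\begin{equation}\label{rough}
\mathbb E|Y(\phi)|^2\le C\int|\phi|^2\quad\text{for all $\phi$ supported in the unit ball.}
\end{equation}
This holds for white noise and for every mean-square continuous field.

Let $H(S)$ be the closed complex span of the $Y(\phi)$ with $\phi\in L^2$ compactly supported and zero outside $S$. Put $H=H(\R^d)$ and $H_\infty=\bigcap_tH(\{|x|>t\})$. Call $Y$ \emph{nonrigid} if, for test functions $\phi$, $Y(\phi)\in H_\infty$ implies $Y(\phi)=0$. Every field with trivial tail, $H_\infty=0$, is nonrigid.

Let $\Omega$ be bounded and open. A smooth function is \emph{$k$-flat} if its derivatives of order at most $k$ vanish on $\partial\Omega$. The boundary data of order $k$ form the closed span $\cB_k$ of the $Y(T)$, where $T$ is a distribution on $\partial\Omega$ that annihilates all $k$-flat functions and has $\hat T\in L^2(\mu)$. For an interval and a process with $k$ derivatives, these are the values of $Y,\dots,Y^{(k)}$ at the endpoints.

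We say that $Y$ is \emph{Markov of order $k$ at $\Omega$} if $H(\Omega)$ and $H(\Omega^c)$ are conditionally independent given $\cB_k$. Equivalently, the projection of $H(\Omega)$ on $\cB_k^\perp$ is orthogonal to $H(\Omega^c)$. It is \emph{germ-Markov at $\Omega$} if this holds with $\cB_+=\bigcap_OH(O)$ in place of $\cB_k$, where $O$ runs over the neighborhoods of $\partial\Omega$.

Write $R$ and $K$ for the complex polynomials and rational functions in $\xi$, and $D=-i\nabla$. For a polynomial matrix $P$, let $P^*$ be the polynomial matrix that is its adjoint at real points. Polynomial matrices $A,Q$ form an \emph{exact pair} if $\ker A=\ran Q$ and $\ker Q^*=\ran A^*$ on polynomial vectors. The symbols of divergence and curl are an example. Every subspace $V\subset K^n$ gives an exact pair: let the columns of $Q$ generate $V\cap R^n$, and let the rows of $A$ generate the polynomial rows that annihilate $V$.

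Our class of fields has four equivalent descriptions.

\begin{theorem}\label{main}
Under \eqref{rough}, the following are equivalent.

\medskip\noindent
(i) $Y$ is nonrigid and is Markov of some finite order at one ball.

\medskip\noindent
(ii) The matrix $f$ is rational. Every polynomial vector $q\in fK^n$ satisfies
\[
q\,d\xi=\mu g\quad\text{for some }g\in R^n.
\]
Also, $\mu g=0$ whenever $g\in R^n$ and $fg=0$.

\medskip\noindent
(iii) There are an exact pair $A,Q$ and a polynomial matrix $G$ such that
\[
A(D)r=0,\qquad G^*(D)r=Q^*(D)\delta_0 ,
\]
that is, $\mu A^*=0$ and $\mu G=Q\,d\xi$.

\medskip\noindent
(iv) $Y$ is nonrigid, and for some finite $k$ it is Markov of order $k$ at every bounded convex open set.
\end{theorem}

Call this class $\mathcal C$. For example, a field whose spectral density is the orthogonal projection onto the kernel of a polynomial matrix is in $\mathcal C$, with $g=q$. For $d\ge2$, the gradient of the free field has density $\xi\xi^T/(m^2+|\xi|^2)$. It is in $\mathcal C$ exactly when $\xi\cdot g=m^2+|\xi|^2$ has a polynomial solution, that is, when $m=0$.

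In full rank we also obtain the exact order.

\begin{theorem}\label{full}
Let $Y$ satisfy \eqref{rough} and be nonrigid, with $f$ invertible on a set of positive measure. Then $Y$ is Markov of order $k$ at one ball if and only if $\mu F=I\,d\xi$ for a polynomial matrix $F$ of degree at most $2k+2$. In that case it is Markov of order $k$ at every bounded open set.
\end{theorem}

In lower rank the shape of the domain can matter.

\begin{theorem}\label{shape}
If $d\le2$, every field in $\mathcal C$ is germ-Markov at every bounded open set. For each $d\ge3$ there are a mean-square continuous field in $\mathcal C$, with $n=6$, and a bounded open set at which it is neither germ-Markov nor Markov of finite order.
\end{theorem}

Section 4 also describes what remains true without nonrigidity.

For $d=1$ the finite-order theory, including vector processes, goes back to Doob \cite{Doob}, and the germ theory to Levinson and McKean \cite{LM}. Markov fields were studied by McKean \cite{McK}, Pitt \cite{Pitt,Pitt2}, Kotani \cite{Kot}, Kallianpur and Mandrekar \cite{KM}, K\"unsch \cite{Kun} and Rozanov \cite{Roz}. Multicomponent fields are treated in \cite{Ekh,Roz}. From this work we take the reproducing kernel method and Lemma \ref{cut}.

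The criterion that $f^{-1}$ be a polynomial is classical when the Markov property is required on a rich family of domains and the reproducing kernel space is assumed to contain functions of arbitrarily small support. Theorem \ref{full} needs only one ball and nonrigidity. Particular fields of lower rank are known to be Markov, notably the Euclidean electromagnetic field \cite{Lof}. We know of no earlier classification in arbitrary rank for $d\ge2$, and Theorems \ref{main} and \ref{shape} are our main results. The central step, Lemma \ref{alg}, shows that the Markov property at one ball forces the constraints on a nonrigid field to be differential equations.

\section{The case of full rank}

We begin with Theorem \ref{full}, arranging the lemmas so that they also serve in general rank. Write $(w,\phi)=\int\phi^*w$, and use the same notation for distributions. Let $W^s$ be the $L^2$ Sobolev space, with norm $\|\cdot\|_s$, and let $W^s_\Omega$ be its subspace of elements supported in $\overline\Omega$. The norm of $H$ is $\|\cdot\|$.

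By \eqref{rough}, we may identify $X\in H$ with the function $w\in L^2_{\rm loc}$ defined by $\langle X,Y(\phi)\rangle=(w,\phi)$. Then $w\perp H(S)$ means that $w=0$ a.e.\ on $S$. Hence $H_\infty=H_c^\perp$, where $H_c$ is the set of compactly supported elements of $H$.

The map $Y(\phi)\mapsto\hat\phi$ identifies $H$ with $L^2(\mu)$, and the element $w$ corresponding to $g$ has $\hat w=\mu g$. So $H$ is stable under convolution with scalar test functions, and mollifications converge in $H$. It also follows that a compactly supported $u\in L^2$ is in $H$ exactly when $\hat u\in\ran f$ a.e.\ and
\begin{equation}\label{norm}
\|u\|^2=(2\pi)^{-d}\int\hat u^*f^+\hat u\,d\xi<\infty ,
\end{equation}
where $f^+$ is the pseudoinverse.

For a compactly supported distribution $T$ with $\hat T\in L^2(\mu)$, $Y(T)$ is the element corresponding to $\hat T$. By mollification, $Y(T)\in H(O)$ for each neighborhood $O$ of the support of $T$, and $\langle w,Y(T)\rangle=(w,T)$ for smooth $w\in H$.

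\begin{lemma}\label{cut}
If $Y$ is Markov of order $k$ at $\Omega$, it has the following property.

\smallskip\noindent
{\rm(C)} If $w\in H$ is smooth and $k$-flat, then $w1_\Omega$ belongs to $H$ and is orthogonal to every element of $H$ that vanishes near $\overline\Omega$.

\smallskip\noindent
If $Y$ is germ-Markov at $\Omega$, the same holds for $w$ vanishing near $\partial\Omega$.
\end{lemma}

\begin{proof}
Let $w_1$ be the projection of $w$ on the closed span of $H(\Omega)$ and $\cB_k$. Then $w_1=w$ on $\Omega$. Since $w\perp\cB_k$, also $w_1\perp\cB_k$, and the Markov property gives $w_1\perp H(\Omega^c)$. Thus $w_1=w1_\Omega$. Finally, $w_1\in H(O)$ for every open $O\supset\overline\Omega$. The germ case is identical.
\end{proof}

\begin{lemma}\label{crit}
Let $\cN\subset H(\Omega)$ consist of test functions supported in $\Omega$. Suppose that each element of $H(\Omega)$ orthogonal to $\cN$ is $Y(T)$ for some $T\in W^{-k-1}$ supported on $\partial\Omega$. Then $Y$ is Markov of order $k$ at $\Omega$.
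\end{lemma}

\begin{proof}
Let $\psi$ be $k$-flat. Take cutoffs $\theta_\epsilon$ equal to $1$ near $\partial\Omega$, supported within distance $\epsilon$ of it, and with $|D^\beta\theta_\epsilon|\le C_\beta\epsilon^{-|\beta|}$. By Taylor's formula, $\theta_\epsilon\psi$ is bounded in $W^{k+1}$ and tends to $0$ uniformly. So it tends to $0$ weakly in $W^{k+1}$, and $(\psi,T)=(\theta_\epsilon\psi,T)\to0$. Hence $Y(T)\in\cB_k$. Since $\cN$ is orthogonal to both $\cB_k$ and $H(\Omega^c)$, the claim follows.
\end{proof}

Let $\Pi_N$ denote the polynomials in $x$ of degree at most $N$.

\begin{lemma}\label{conv}
Let $v\ne0$ be a scalar test function, and let $j$ be the order of vanishing of $\hat v$ at $0$. Then $p\mapsto v*p$ maps $\Pi_N$ onto $\Pi_{N-j}$.
\end{lemma}

\begin{proof}
We have $v*p=\hat v(D)p$. Let $h$ be the lowest homogeneous part of $\hat v$. Then $h(D)$ maps the forms of degree $i+j$ onto those of degree $i$, because its adjoint for the Fischer inner product is multiplication by a nonzero polynomial. Now use induction on $N$.
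\end{proof}

By translation and scaling, our ball may be taken to be the unit ball $B$. Put $\rho=1-|x|^2$. If $u\in H_c$ is smooth and $p$ is a polynomial, then $u*p$ agrees near $\overline B$ with $u*(\theta p)\in H$ for a suitable cutoff $\theta$. So (C) at $B$ gives
\begin{equation}\label{polycut}
\rho^{k+1}\text{ divides }u*p\quad\Longrightarrow\quad(u*p)1_B\in H .
\end{equation}

Let $\chi_s$ be the Fourier transform of $\rho^s1_B$. It is a positive multiple of $|\xi|^{-\nu}J_\nu(|\xi|)$, where $\nu=s+d/2$. Differentiating $\rho^{s+1}1_B$ gives
\begin{equation}\label{bessel}
\partial_j\chi_s=-\frac{\xi_j\chi_{s+1}}{2s+2},\qquad
\xi^2\chi_2=(4d+8)\chi_1-8\chi_0,
\end{equation}
where $\xi^2=\sum\xi_j^2$. The Bessel functions $J_\nu$ and $J_{\nu+1}$ have no common positive zero, and $J_\nu(t)^2+J_{\nu+1}(t)^2\sim2/(\pi t)$. Therefore
\begin{equation}\label{lower}
|\chi_s|^2+|\nabla\chi_s|^2\ge c(1+|\xi|)^{-2s-d-1}\quad\text{on }\R^d.
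\end{equation}

Let $\cO$ be the ring of entire functions on $\C^d$, and $\cM$ its field of fractions. Let $\cV\subset\cM^n$ be the $\cM$-span of the $\hat u$ with $u\in H_c$. It has a basis $\hat u_i$ with each $u_i\in H_c$ smooth.

\begin{lemma}\label{local}
Assume {\rm(C)} at $B$. Let $Q$ be a polynomial matrix with columns in $\cV$, and put $s=k+1+\deg Q$, where $\deg0=0$. Then $\ran Q\subset\ran f$ a.e., and $L=Q^*f^+Q$ is a.e.\ a polynomial matrix of degree at most $2s$. Consequently,
\begin{equation}\label{bound}
Q(D)a\in H,\qquad\|Q(D)a\|\le C\|a\|_s\quad\text{for all test functions }a.
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be a nonzero column. By Cramer's rule, $\delta q=\sum\delta_i\hat u_i$, where $\delta\ne0$ and the $\delta_i$ are Fourier transforms of compactly supported distributions. Multiplying by the transform of a test function, we find a scalar test function $v\ne0$ with $q(D)v\in H$. In particular $q\in\ran f$ a.e.

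For any polynomial $p$, Lemma \ref{conv} gives $p\rho^s=v*p'$ with $p'$ a polynomial. Then $(q(D)v)*p'=q(D)(p\rho^s)$ is divisible by $\rho^{k+1}$. By \eqref{polycut}, $q(D)(p\rho^s1_B)\in H$. Taking $p=1,x_1,\dots,x_d$ and using \eqref{norm} and \eqref{lower}, we get
\begin{equation}\label{temp}
\int q^*f^+q\,(1+|\xi|)^{-2s-d-1}\,d\xi<\infty .
\end{equation}
Thus the nonnegative matrix $L$ is tempered, and $Q(D)a\in H$ for all test functions $a$.

Let $\check L$ be the inverse Fourier transform of $L$. If $a$ is supported in $B$ and $b$ outside $\overline B$, then (C) gives
\[
(\check L*a,b)=\langle Q(D)a,Q(D)b\rangle=0 .
\]
Every nonzero point is $y-x$ for some $x\in B$ and $y\notin\overline B$. So $\check L$ is supported at $0$, and $L$ is a polynomial. By \eqref{temp} its diagonal entries have degree at most $2s$. The inequality $|L_{ij}|^2\le L_{ii}L_{jj}$ bounds the other degrees.
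\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
Suppose that $\cV\ne\cM^n$. Using minors of the matrix $(\hat u_i)$, we find a test function $\phi\ne0$ with $\hat\phi^*\hat u=0$ on $\R^d$ for all $u\in H_c$. Then $Y(\phi)\in H_\infty$, so $Y(\phi)=0$ and $f\hat\phi=0$ a.e. This contradicts the assumption on $f$. Hence $\cV=\cM^n$.

Let $Y$ be Markov of order $k$ at $B$. Lemma \ref{local} with $Q=I$ shows that $F=f^{-1}$ is a polynomial of degree at most $2k+2$. By duality, \eqref{bound} gives $\|\phi\|_{-k-1}\le C\|Y(\phi)\|$. Convergence in $W^{-k-1}_\Omega$ implies pointwise convergence of Fourier transforms. So for every bounded open $\Omega$,
\begin{equation}\label{rep0}
\text{each element of $H(\Omega)$ is $Y(\Phi)$ with $\Phi\in W^{-k-1}_\Omega$.}
\end{equation}
A test function $a$ supported in $B$ lies in $H(2B)$, by (C). Hence $\hat a\,d\xi=\mu\hat\Phi$ for some compactly supported $\Phi$. Then $\hat\Phi=F\hat a$ almost everywhere, and so everywhere. As $a$ is arbitrary, $\mu F=I\,d\xi$.

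Conversely, let $\mu F=I\,d\xi$ with $\deg F\le2k+2$, and let $\Omega$ be bounded and open. Then $a=Y(F(D)a)$ and $\|a\|\le C\|a\|_{k+1}$ for all test functions $a$, so \eqref{rep0} holds again. Let $\cN$ be the set of all test functions supported in $\Omega$. If $Y(\Phi)$ in \eqref{rep0} is orthogonal to $\cN$, then $\Phi$ vanishes in $\Omega$. Lemma \ref{crit} now applies.
\end{proof}

\subsection{The case $d=n=1$}

Let $Y\in\mathcal C_k$. The Markov property at the two endpoints of an interval $\Omega$ makes $Y$ Markov of order $k$ at $\Omega$.

If $H_c=0$, then $H(\Omega)\subset H(\Omega^c)$, and so $H(\Omega)\subset\cB_k$ is finite dimensional. Hence $\mu$ has finite support and $Y$ is a random trigonometric polynomial. These processes must be added to the list in \cite{BESW}.

If $H_c\ne0$, then $f>0$ a.e. Also $Y$ is nonrigid, because no nonzero test function annihilates all translates of a nonzero compactly supported function. Theorem \ref{full} gives $F\mu=d\xi$ with $\deg F\le2k+2$. Since $1/F$ is integrable, $F$ has no real zero, and the existence of $k$ derivatives forces $\deg F=2k+2$. Factoring $F=|P|^2$ recovers the spectral density of \cite{BESW}.

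\section{General rank}

\subsection{The constraints are differential equations}

\begin{lemma}\label{alg}
If {\rm(C)} holds at $B$, then $\cV$ is spanned over $\cM$ by polynomial vectors.
\end{lemma}

\begin{proof}
Let $A,Q$ be an exact pair for $V=\cV\cap K^n$, where $A$ has $l$ rows. The kernel of $A$ in $\cM^n$ is the $\cM$-span of $V$. So we must show that $A\cV=0$.

\emph{Step 1: $A\cV$ contains no nonzero rational vector.} Suppose that $Av$ is rational, with $v\in\cV$. By linear algebra, $Av=Av'$ for some $v'\in K^n$. Then $v-v'\in\ker A\subset\cV$. Hence $v'\in V$ and $Av=0$.

\emph{Step 2: an independence statement.} The function $t=\chi_1/\chi_0$ is transcendental over $K$. Indeed, $t$ has poles on infinitely many concentric real spheres, and the leading coefficient of an equation for $t$ over $R$ would vanish on all of them.

Consider the $K$-vector space
\[
\mathcal W=\{(\alpha,\beta)\in K^l\times K^l:\ \alpha\chi_0+\beta\chi_1\in A\cV\}.
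\]
Choose a basis $(\alpha_i,\beta_i)$ with polynomial entries, and put $\sigma_i=\alpha_i\chi_0+\beta_i\chi_1$. We claim that the $\sigma_i$ are independent over $\cM$.

If they are not, the vectors $\alpha_i+t\beta_i$ are dependent over $K(t)$. So $\sum c_i(t)(\alpha_i+t\beta_i)=0$, with $c_i\in K[t]$ and the $c_i(0)$ not all zero. By transcendence, $\sum c_i(0)\alpha_i=0$. Then $\sum c_i(0)(\alpha_i,\beta_i)$ is an element $(0,\beta)$ of $\mathcal W$ with $\beta\ne0$. This gives $\beta\in A\cV$, contrary to Step 1.

Fix a nonzero maximal minor $\delta\in\cO$ of the matrix $(\sigma_i)$, taking $\delta=1$ if $\mathcal W=0$. Let $j$ be its order of vanishing at the origin.

\emph{Step 3: if $w$ is a polynomial vector and $w1_B\in H$, then}
\begin{equation}\label{pde}
\Delta^{j+2}A(D)w=0 .
\end{equation}
By \eqref{bessel}, the $R[1/\xi^2]$-module generated by $\chi_0$ and $\chi_1$ is closed under differentiation. Hence
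\[
\sigma:=A\,\widehat{w1_B}=\alpha\chi_0+\beta\chi_1,\qquad\alpha,\beta\in R[1/\xi^2]^l .
\]
As $\sigma\in A\cV$, we have $(\alpha,\beta)=\sum c_i(\alpha_i,\beta_i)$ with $c_i\in K$. The vector $\sigma=\sum c_i\sigma_i$ is entire, so Cramer's rule shows that each $\delta c_i$ is entire. Thus $\delta\alpha$ and $\delta\beta$ are entire.

Write an entry of $\alpha$ or $\beta$ in lowest terms as $p/p'$. Then $p'$ divides a power of $\xi^2$, so its irreducible factors are homogeneous. Such a factor remains prime in $\C[[\xi]]$, because the quotient is the completion of a graded domain. It does not divide $p$ there, since otherwise it would divide each homogeneous part of $p$. But $p'$ divides $\delta p$ in $\C[[\xi]]$. So $p'$ divides $\delta$, which gives $\deg p'\le j$. Hence $p'$ divides $(\xi^2)^j$.

It follows that
\[
\Delta^jA(D)(w1_B)=\alpha'(D)1_B+\beta'(D)(\rho1_B)
\]
with polynomial vectors $\alpha',\beta'$. Inside $B$ the right side is a polynomial of degree at most $2$. This proves \eqref{pde}.

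\emph{Step 4: counting dimensions.} Let $u\in H_c$ be smooth and $p\in\Pi_N$. Divisibility of $u*p$ by $\rho^{k+1}$ imposes at most
\[
n(\dim\Pi_N-\dim\Pi_{N-2k-2})=O(N^{d-1})
\]
linear conditions on $p$. By \eqref{polycut} and \eqref{pde}, the map $p\mapsto(\Delta^{j+2}A(D)u)*p$ therefore has rank $O(N^{d-1})$ on $\Pi_N$. By Lemma \ref{conv}, convolution with a nonzero test function has rank of order $N^d$. So $\Delta^{j+2}A(D)u=0$, and $A\hat u=0$.
\end{proof}

\subsection{Division by polynomial matrices}

We use three standard facts about polynomial matrices. The first two follow from the faithful flatness of analytic local rings over algebraic ones and from Cartan's Theorem B; see \cite{Serre} and \cite[Chapter 7]{Hor}. The third is \cite[Theorem 7.6.11]{Hor}.

\medskip\noindent
(F1) If $\ker P_1=\ran P_2$ on polynomial vectors, the same holds on entire vectors.

\medskip\noindent
(F2) If $b$ is a polynomial vector and $Pg=b$ has a holomorphic solution near each point of $\C^d$, then it has a polynomial solution.

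\medskip\noindent
(F3) For each $P$ there is an integer $N_0$ with the following property. Let $\varphi$ be plurisubharmonic on $\C^d$, with $|\varphi(z)-\varphi(z')|$ bounded for $|z-z'|<1$. For each entire $v_0$ there is an entire $v$ with $Pv=Pv_0$ and
\[
\int|v|^2e^{-\varphi}(1+|z|^2)^{-N_0}\le C\int|Pv_0|^2e^{-\varphi},
\]
where $C$ does not depend on $v_0$.

\medskip
The next lemma is a Sobolev form of the Ehrenpreis--Malgrange division theorem. We include a proof because we need the support not to grow.

\begin{lemma}\label{div}
For each polynomial matrix $P$ there is an integer $N$ with the following property. Let $\Omega$ be bounded, convex and open, and let $s\in\mathbb Z$. If $u\in W^s_\Omega$ and $\hat u=Pv_0$ with $v_0$ entire, then $u=P(D)a$ for some $a\in W^{s-N}_\Omega$ with $\|a\|_{s-N}\le C\|u\|_s$. The constant $C$ does not depend on $u$.
\end{lemma}

\begin{proof}
Let $\omega(z)$ be the norm of the functional $\psi\mapsto\hat\psi(z)$ on scalar $W^s_\Omega$. This functional is nonzero and depends holomorphically on $z$, so $\log\omega$ is plurisubharmonic. Multiplication by $e^{-ix\cdot\eta}$ is uniformly bounded on $W^s_\Omega$ for complex $|\eta|\le1$. So $\log\omega$ has uniformly bounded oscillation on unit balls.

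With $h$ the support function of $\Omega$, we have
\[
\omega(z)\le C(1+|z|)^{-s}e^{h(\operatorname{Im}z)}.
\]
For $s\ge0$ this follows by integration by parts. For $s<0$, cut off $e^{-ix\cdot z}$ at distance $(1+|z|)^{-1}$ from $\Omega$.

Apply (F3) with $\varphi=2\log\omega+(d+1)\log(1+|z|^2)$. The right side is at most $C\|u\|_s^2$. By the mean value inequality, the resulting $v$ satisfies
\[
|v(z)|\le C\|u\|_s(1+|z|)^{N_0+d+1-s}e^{h(\operatorname{Im}z)}.
\]
The Paley--Wiener--Schwartz theorem gives $v=\hat a$ with $a$ supported in $\overline\Omega$. The norm bound holds with $N=N_0+2d+1$.
\end{proof}

Given an exact pair, fix $N\ge\max(\deg A,\deg Q)$ large enough for Lemma \ref{div} to hold for $A$, $Q$ and $Q^*$.

\begin{lemma}\label{rep}
Let $A,Q$ be an exact pair with $\mu A^*=0$, and suppose that \eqref{bound} holds for some integer $s\ge0$. If $\Omega$ is bounded, convex and open, each $X\in H(\Omega)$ is $Y(\Phi)$ for some $\Phi\in W^{-s-N}_\Omega$.
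\end{lemma}

\begin{proof}
Write $X=\sum Y(\phi_i)$, with test functions $\phi_i$ supported in $\Omega$ and $\sum\|Y(\phi_i)\|<\infty$. Since $(a,Q^*(D)\phi_i)=\langle Q(D)a,Y(\phi_i)\rangle$, \eqref{bound} gives $\|Q^*(D)\phi_i\|_{-s}\le C\|Y(\phi_i)\|$. Lemma \ref{div} provides $\Phi_i\in W^{-s-N}_\Omega$ with
\[
Q^*\hat\Phi_i=Q^*\hat\phi_i,\qquad\|\Phi_i\|_{-s-N}\le C\|Y(\phi_i)\|.
\]
By (F1), $\hat\Phi_i-\hat\phi_i$ is $A^*$ times an entire vector, so it is zero in $L^2(\mu)$. Put $\Phi=\sum\Phi_i$. The series $\sum\hat\Phi_i$ converges pointwise to $\hat\Phi$, and in $L^2(\mu)$ to the element corresponding to $X$. Hence $X=Y(\Phi)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{(i) implies (iii).} We use only nonrigidity and (C) at $B$. Let $A,Q$ be an exact pair for $\cV\cap K^n$. By Lemma \ref{alg}, $A(D)u=0$ for all $u\in H_c$. So $Y(A^*(D)\psi)\in H_\infty$ for each test function $\psi$, and nonrigidity gives $\mu A^*=0$. By Lemma \ref{local}, $L=Q^*f^+Q$ is a polynomial and \eqref{bound} holds.

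Let $q$ be a column of $Q$, and $b$ the corresponding column of $L$. Let $a$ be a scalar test function supported in $B$. By (C), $q(D)a\in H(2B)$. Lemma \ref{rep} gives a compactly supported $\Phi_a$ with
\[
\mu\hat\Phi_a=q\hat a\,d\xi .
\]
Since $\ran Q\subset\ran f$, we get $Q^*\hat\Phi_a=Q^*f^+f\hat\Phi_a=b\hat a$ a.e.\ on $\R^d$. Hence $Q^*\hat\Phi_a=b\hat a$ on all of $\C^d$.

We can choose $a$ so that $\hat a$ is nonzero at any given point. By (F2), there is a polynomial vector $g$ with $Q^*g=b$. By (F1), $\hat\Phi_a-g\hat a$ is $A^*$ times an entire vector. So $\mu g\hat a=q\hat a\,d\xi$ for all $a$, and $\mu g=q\,d\xi$. These vectors $g$ are the columns of $G$.

\medskip
\emph{(ii) is equivalent to (iii).} Given (ii), take an exact pair for $fK^n$, and apply (ii) to the columns of $Q$ and of $A^*$.

Given (iii), we have $Af=0$ and $fG=Q$. So $\ran f=\ran Q$ a.e., and $Q^*f^+Q=G^*Q$ is a polynomial. If $Q_0$ consists of a maximal independent set of columns of $Q$, then
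\[
f=Q_0(Q_0^*f^+Q_0)^{-1}Q_0^*,
\]
which is rational. A polynomial vector in $fK^n$ is $Qc$ with $c$ polynomial, and we may take $g=Gc$. If $g\in R^n$ and $fg=0$, then $Q^*g=0$. So $g\in\ran A^*$ and $\mu g=0$.

The last condition in (ii) is automatic for a nonrigid field. Indeed, $fg=0$ makes $Y(g(D)\psi)$ orthogonal to $H_c$ for every scalar test function $\psi$.

\medskip
\emph{(iii) implies (iv).} For every test function $a$,
\begin{equation}\label{dual}
Q(D)a=Y(G(D)a).
\end{equation}
So \eqref{bound} holds whenever $2s\ge\deg G^*Q$. If $Y(\phi)\in H_\infty$, it is orthogonal to all the $Q(D)a$. Then $Q^*\hat\phi=0$, and (F1) gives $\mu\hat\phi=0$. Thus $Y$ is nonrigid.

Let $\Omega$ be bounded, convex and open, and let $\cN=\{Q(D)a:a\in C_c^\infty(\Omega)\}$. By \eqref{dual}, $\cN\subset H(\Omega)$. Take $X\in H(\Omega)$ orthogonal to $\cN$. By Lemma \ref{rep}, $X=Y(\Phi)$ with $\Phi\in W^{-t}_\Omega$, where $t=s+N$. We have $(Q(D)a,\Phi)=0$ for $a\in C_c^\infty(\Omega)$. By shrinking and mollifying, this extends to all $a\in W^{t+N}_\Omega$.

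Let $\psi$ be a test function supported in $\Omega$. Lemma \ref{div} gives $\psi'\in W^{t+2N}_\Omega$ with
\[
A(D)\psi'=A(D)\psi,\qquad\|\psi'\|_{t+2N}\le C\|A(D)\psi\|_{t+3N}.
\]
By (F1) and Lemma \ref{div} again, $\psi-\psi'=Q(D)a$ with $a\in W^{t+N}_\Omega$. Therefore
\[
|(\psi,\Phi)|=|(\psi',\Phi)|\le C\|A(D)\psi\|_{t+3N}.
\]
By the Hahn--Banach theorem, $(\psi,\Phi)=(A(D)\psi,\Psi)$ for all such $\psi$, where $\Psi=\sum_{|\beta|\le t+3N}D^\beta g_\beta$ and the $g_\beta\in L^2$ vanish outside $\Omega$.

The distribution $T=\Phi-A^*(D)\Psi$ is supported on $\partial\Omega$ and lies in $W^{-t-4N}$. Since $\mu A^*=0$, we have $Y(T)=X$. Lemma \ref{crit} gives the Markov property of order $t+4N$, and this number does not depend on $\Omega$.

\medskip
Since (iv) contains (i), the proof is complete. \qed

\section{Generalizations}

We first prove Theorem \ref{shape}, on nonconvex domains, and then drop nonrigidity.

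\subsection{The case $d\le2$}

Let $Y\in\mathcal C$ be nonzero. The module $fK^n\cap R^n$ is the kernel of a map between free modules. As $R$ has global dimension at most $2$, this module is projective. It is therefore free, by Seshadri's theorem \cite{Ses}. So in (iii) we may take $Q$ with independent columns.

The maximal minors of $Q$ have no common irreducible factor $\pi$. Otherwise $\pi$ would divide $Qc$ for some polynomial vector $c$ not divisible by $\pi$, and $Qc/\pi$ would be an element of the module not generated by the columns of $Q$. Hence the minors have finitely many common zeros, and their ideal contains a nonzero polynomial in each single variable $\xi_j$. It follows that every solution of $Q(D)a=0$ on an open set is locally an exponential polynomial.

A test function $a$ therefore vanishes on each unbounded component of the complement of the support of $Q(D)a$. By \eqref{dual}, we obtain:

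\medskip\noindent
$(*)$ $Q(D)a$ is orthogonal to every $w\in H$ that vanishes outside these unbounded components.

\medskip
Now let $\Omega$ be bounded and open. Consider the elements $w=w_0*\psi$, where for some $\epsilon>0$ the element $w_0\in H$ vanishes within distance $2\epsilon$ of $\partial\Omega$, and $\psi$ is a scalar test function supported in $|x|<\epsilon$. They are dense in $\cB_+^\perp$.

Let $U$ be a bounded component of $\R^d\setminus\partial\Omega$. Since $A\mu=0$, we have $A(D)w_0=0$, and so $A(D)(w_01_U)=0$. By (F1) and Lemma \ref{div}, $w_01_U=Q(D)a_0$ with $a_0$ compactly supported. Hence $w1_U=Q(D)(a_0*\psi)\in H$. Only finitely many of these pieces are nonzero, since each such $U$ contains a ball of radius $\epsilon$. What remains of $w$ is an element of $H$ carried by the unbounded components.

Take two such elements $w,w'$. By $(*)$, each bounded piece of $w$ is orthogonal to the remainder of $w'$. Pieces on two different bounded components are supported in disjoint compact connected sets. One of these sets lies in an unbounded component of the complement of the other: follow the outward ray from a point of their union farthest from the origin. So these pieces are orthogonal too.

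As $\Omega$ is a union of bounded components, $w1_\Omega\perp w'1_{\Omega^c}$. Hence $\cB_+^\perp=\mathcal I\oplus\mathcal E$, where $\mathcal I$ and $\mathcal E$ are the closed spans of the $w1_\Omega$ and of the $w1_{\Omega^c}$. Since $H(\Omega)\perp\mathcal E$ and $\mathcal I\perp H(\Omega^c)$, the field is germ-Markov at $\Omega$. \qed

\subsection{The case $d\ge3$}

The example uses a coupling of Chern--Simons type, which detects the Gauss linking number. A related topological effect for electromagnetic commutators appears in \cite{BCRV}.

Let $\xi'=(\xi_1,\xi_2,\xi_3)$ and $v_\pm=i\xi'\pm(1,0,0)$. Let $C_\pm$ be the matrix of $a\mapsto v_\pm\times a$. Put
\[
Q=\begin{pmatrix}C_+&0\\0&C_-\end{pmatrix},\qquad
J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad
G=\lambda Q+J,
\]
where $\lambda=1+(1+|\xi|^2)^d$. With $A=\diag(v_+^T,v_-^T)$, the pair $A,Q$ is exact, by exactness of the Koszul complex.

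Since $C_+^*=C_-$, we have $Q^*J=JQ$. So $L=Q^*G=\lambda Q^*Q+JQ$ is Hermitian and vanishes on $\ker Q$. For real $\xi$ and $a\perp\ker Q$, we have $|Qa|^2=(1+|\xi'|^2)|a|^2\ge|a|^2$, and hence
\[
a^*La\ge(\lambda-1)|Qa|^2 .
\]
Therefore $f=QL^+Q^*$ satisfies $0\le f\le(1+|\xi|^2)^{-d}I$. Also $f(-\xi)=\overline{f(\xi)}$. So $f$ is the spectral density of a mean-square continuous field $Y$ with values in $\R^6$. As $Af=0$ and $fG=QL^+L=Q$, this field is in $\mathcal C$.

Let $d=3$, and take two linked round circles. Let $a_j$ be a fine mollification of the vector surface measure of the disc spanned by the $j$th circle. The fields $\curl a_1$ and $\curl a_2$ are supported in disjoint thin solid tori, and $\int a_2\cdot\curl a_1=\pm1$. Put $a=(e^{-x_1}a_1,0)$ and $a'=(0,e^{x_1}a_2)$. Then
\[
Q(D)a=(e^{-x_1}\curl a_1,0),\qquad Q(D)a'=(0,e^{x_1}\curl a_2).
\]
These have disjoint supports, yet by \eqref{dual},
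\[
\langle Q(D)a,Q(D)a'\rangle=(Q(D)a,G(D)a')=\int a_2\cdot\curl a_1\ne0 .
\]
Let $\Omega$ be an open solid torus that contains the first support and whose closure misses the second. By Lemma \ref{cut}, $Y$ has neither Markov property at $\Omega$.

For $d>3$, multiply $a$ and $a'$ by the same nonzero real test function of the remaining variables, and take the product of $\Omega$ with a large ball. \qed

\subsection{Fields that may be rigid}

Project $Y$ on $H_\infty^\perp$ and on $H_\infty$. Both spaces are invariant under translation and conjugation. So $Y=Y_0+Y_\infty$ is a sum of independent stationary Gaussian fields.

\begin{theorem}
Let $Y$ satisfy \eqref{rough} and be Markov of finite order $k$ at a ball $B$. Then $Y_0\in\mathcal C$, and $Y_\infty$ is determined in $B$ by its own boundary data of order $k$.
\end{theorem}

\begin{proof}
The function space of $Y_0$ is the closure of $H_c$ in $H$. So $Y_0$ has trivial tail and is nonrigid. Property (C) passes to this subspace, because $w1_B\in H_c$. The proof that (i) implies (iii) used nothing else, so $Y_0\in\mathcal C$.

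Let $w\in H_\infty$ be orthogonal to the boundary data of $Y_\infty$. The projection of $Y(T)$ on $H_\infty$ is $Y_\infty(T)$, so $w\perp\cB_k$. Since $w\in H(B^c)$, the Markov property gives $w\perp H(B)$. Thus $w$ is orthogonal to every $Y_\infty(\phi)$ with $\phi$ supported in $B$.
\end{proof}

We have not determined the least Markov order in lower rank, nor classified the fields $Y_\infty$, nor treated fields rougher than \eqref{rough} allows.

\end{document}
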